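\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A short route from optimal switching to saddle points\\ of finite horizon Dynkin games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Martyr's theorem that the first switching times of a two-mode optimal switching problem form a saddle point of the associated Dynkin game, whose value is the difference of the two switching values. The horizon is finite, the payoffs are ordered, integrably bounded, c\`adl\`ag and quasi-left-continuous, and the switching values are assumed integrable. Two pathwise identities for switching controls take the place of Snell envelope theory. An example shows that the switching values can be infinite, and a counting argument based on the same identities produces a saddle point in that case too.
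\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 91A55, 93E20.

\smallskip
\noindent\textbf{Key words:} Dynkin game, optimal switching, saddle point, lattice of stopping times.

\section{Introduction}
Let $Y^0$ and $Y^1$ be the value processes of an optimal switching problem with two modes. Guo and Tomecek \cite{GT} and Hamad\`ene and Jeanblanc \cite{HJ} related $Y^1-Y^0$ to the value of a Dynkin game. Martyr \cite[Theorem~4.4]{M} proved, for signed quasi-left-continuous switching costs, that the debut times of the two switching regions form a saddle point of this game. His proof applies martingale arguments to a pair of interconnected Snell envelopes, which is constructed in a separate paper \cite{M2}. This method goes back to Bismut \cite{B}. Its most economical form known to us is that of Kobylanski, Quenez and Roger de Campagnolle \cite{KQR}, which still rests on the general theory of optimal stopping. Other approaches use weak compactness for bounded-variation controls \cite{KW}, or Sion's minimax theorem for randomised stopping times \cite{DMP}.

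This paper proves Martyr's theorem directly from the definition of the switching problem. Two observations do the work. First, a controller who starts in one mode can join and then imitate a controller who starts in the other, and their rewards then differ by exactly the payoff of the game. Second, replacing two controls by their termwise minimum and maximum preserves their total reward, and this yields optimal controls with at most $n$ switches. No result on optimal stopping, optimal switching or games is quoted in the proofs.

The theorem concerns integrable processes $Y^0,Y^1$. Their integrability does not follow from the standing assumptions of \cite{M}, so we state it as a hypothesis. We then show that a saddle point exists without it. Indeed, the gap between the players' guarantees is at most the worth of one extra switch, whereas $n$ switches are worth only $o(n)$.

Section~\ref{S:prelim} describes the game and the switching problem, and Section~\ref{S:notation} fixes notation and assumptions. Section~\ref{S:main} contains the proofs of both saddle point theorems. Section~\ref{S:finite}, which is not needed for those proofs, examines the integrability hypothesis. Results of \cite{M} are numbered as in its arXiv version.

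\section{Preliminaries}\label{S:prelim}
\subsection{The Dynkin game}
Fix $T\in(0,\infty)$ and a probability space $(\Omega,\F,\mathsf P)$ with a right-continuous, complete filtration $(\F_t)$. All stopping times take values in $[0,T]$. For a stopping time $\theta$, let $\T_\theta$ be the set of stopping times $\nu\ge\theta$. Relations between random variables hold almost surely.

The data are a payment rate $\psi$, exit costs $\gamma_-,\gamma_+$ and a terminal payment $\Gamma$. In the game on $[t,T]$ the minimiser selects $\sigma\in\T_t$, the maximiser selects $\tau\in\T_t$, and the payoff is
\[
D_{t,T}(\sigma,\tau)=\E\Bigl[\int_t^{\sigma\wedge\tau}\!\psi(s)\,ds+\gamma_-(\sigma)\one_{\{\sigma\le\tau,\,\sigma<T\}}-\gamma_+(\tau)\one_{\{\tau<\sigma\}}+\Gamma\one_{\{\sigma=\tau=T\}}\Bigm|\F_t\Bigr].
\]
\begin{definition}[Nash equilibrium]
A pair $(\sigma^*,\tau^*)\in\T_t\times\T_t$ is a \emph{saddle point}, or \emph{Nash equilibrium}, if $D_{t,T}(\sigma^*,\tau)\le D_{t,T}(\sigma^*,\tau^*)\le D_{t,T}(\sigma,\tau^*)$ for all $\sigma,\tau\in\T_t$.
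\end{definition}
When such a pair exists, the upper and lower values of the game both equal $D_{t,T}(\sigma^*,\tau^*)$.

\subsection{Two-mode optimal switching}
Mode $i\in\{0,1\}$ earns at rate $\psi_i$, pays $\Gamma_i$ at time $T$, and costs $\gamma_i$ to leave, where
\[
(\psi_0,\Gamma_0,\gamma_0)=(0,0,\gamma_-),\qquad(\psi_1,\Gamma_1,\gamma_1)=(\psi,\Gamma,\gamma_+).
\]
\begin{definition}[Switching controls]
For a stopping time $\theta$ and $n\ge1$, let $\A^n_\theta$ be the set of non-decreasing sequences $\alpha=(\alpha_1,\alpha_2,\dots)$ in $\T_\theta$ with $\alpha_k=T$ for $k>n$. Put $\A_\theta=\bigcup_n\A^n_\theta$.
\end{definition}
The mode changes at each $\alpha_k<T$. Let $J(\alpha;t,i)$ be the $\F_t$-conditional expectation of the earnings on $[t,T]$ and the terminal payment, net of switching costs, when $\alpha\in\A_t$ is used from initial mode $i$. The \emph{switching values} are
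\begin{equation}\label{eq:Y}
Y^i_t=\esssup_{\alpha\in\A_t}J(\alpha;t,i).
\end{equation}
\begin{remark}
The controls of \cite{M} may make an unbounded, almost surely finite, number of switches, provided the partial sums of their costs have an integrable bound. Truncating after $n$ switches and using dominated convergence shows that they give the same values \eqref{eq:Y}.
\end{remark}

\section{Notation and assumptions}\label{S:notation}
\subsection{Notation}
The reward for remaining in mode $i$ from time $s$ onwards, and the gain from leaving it for good at time $s$, are
\[
H^i_s=\int_s^T\psi_i(r)\,dr+\Gamma_i,\qquad X^i_s=\bigl(H^{1-i}_s-H^i_s-\gamma_i(s)\bigr)\one_{\{s<T\}}.
\]
These processes need not be adapted. Define
\begin{align*}
g^i(\alpha)&=X^i_{\alpha_1}+X^{1-i}_{\alpha_2}+X^i_{\alpha_3}+\cdots,\\
R(\sigma,\tau)&=X^1_\tau\one_{\{\tau<\sigma\}}-X^0_\sigma\one_{\{\sigma\le\tau\}}.
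\end{align*}
The sum is finite because $X^i_T=0$. We have
\begin{equation}\label{eq:JD}
J(\alpha;t,i)=\E[H^i_t+g^i(\alpha)\mid\F_t],\qquad D_{t,T}(\sigma,\tau)=\E[H^1_t-H^0_t+R(\sigma,\tau)\mid\F_t].
\end{equation}
The first formula follows by adding the switches one at a time, and the second by substitution. We shall mostly work with the numbers
\[
v^i_n(\theta)=\sup_{\alpha\in\A^n_\theta}\E g^i(\alpha),\qquad v^i(\theta)=\lim_{n\to\infty}v^i_n(\theta)=\sup_{\alpha\in\A_\theta}\E g^i(\alpha).
\]
They are non-negative and non-increasing in $\theta$.

\subsection{Assumptions}
The following assumption is in force throughout.
\begin{assumption}\label{A}\leavevmode
\begin{enumerate}
\item $\psi$ is progressively measurable with $\E\int_0^T|\psi(s)|\,ds<\infty$, and $\Gamma$ is $\F_T$-measurable and integrable.
\item $\gamma_\pm$ are adapted and c\`adl\`ag with $\E\sup_s|\gamma_\pm(s)|<\infty$. They are quasi-left-continuous: $\gamma_\pm(\theta_k)\to\gamma_\pm(\theta)$ for stopping times $\theta_k\uparrow\theta$.
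\item $-\gamma_+(T)\le\Gamma\le\gamma_-(T)$, and $\gamma_-(s)+\gamma_+(s)\ge0$ for each $s$.
\end{enumerate}
\end{assumption}
This is weaker than Assumptions~3.1 and~3.2 of \cite{M}, which also require square integrability, a quasi-left-continuous filtration and $\gamma_-+\gamma_+>0$.

The processes $X^0,X^1$ are c\`adl\`ag, are bounded in absolute value by an integrable variable $Z$, and satisfy $X^0+X^1\le0$. Moreover,
\begin{equation}\label{eq:usc}
\limsup_k\E X^i_{\theta_k}\le\E X^i_\theta\qquad\text{for stopping times }\theta_k\downarrow\theta\text{ or }\theta_k\uparrow\theta.
\end{equation}
To see this, note that $H^{1-i}-H^i-\gamma_i$ is continuous along such sequences, equals $X^i$ before $T$, and is at most $0=X^i_T$ at $T$. Hence $\limsup_kX^i_{\theta_k}\le X^i_\theta$, and Fatou's lemma applies.

Some statements also assume the finiteness condition
\begin{equation}\label{F}
v^0(0)+v^1(0)<\infty.\tag{F}
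\end{equation}
It holds whenever $Y^0_0$ and $Y^1_0$ are integrable, since $\E Y^i_0\ge\E H^i_0+v^i(0)$.

\section{Existence of a Nash equilibrium via optimal switching}\label{S:main}
\subsection{Two pathwise identities}
\begin{lemma}[Imitation]\label{L:imit}
Let $\sigma,\tau\in\T_t$. For each $\alpha\in\A^n_t$ with $\alpha_1=\tau$ there is $\beta\in\A^{n+1}_t$ such that
\begin{equation}\label{eq:imit}
g^1(\alpha)-g^0(\beta)=R(\sigma,\tau),\quad\text{and hence}\quad J(\alpha;t,1)-J(\beta;t,0)=D_{t,T}(\sigma,\tau).
\end{equation}
Likewise, for each $\beta\in\A^n_t$ with $\beta_1=\sigma$ there is $\alpha\in\A^{n+1}_t$ satisfying \eqref{eq:imit}.
\end{lemma}
\begin{proof}
In the two cases take, respectively,
\[
\beta=\begin{cases}(\alpha_2,\alpha_3,\dots)&\text{on }\{\tau<\sigma\},\\(\sigma,\alpha_1,\alpha_2,\dots)&\text{on }\{\sigma\le\tau\},\end{cases}
\qquad
\alpha=\begin{cases}(\tau,\beta_1,\beta_2,\dots)&\text{on }\{\tau<\sigma\},\\(\beta_2,\beta_3,\dots)&\text{on }\{\sigma\le\tau\}.\end{cases}
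\]
These sequences are non-decreasing. Each entry is a stopping time, being pasted from two members of $\T_{\sigma\wedge\tau}$ along the event $\{\tau<\sigma\}\in\F_{\sigma\wedge\tau}$. All terms of $g^1(\alpha)-g^0(\beta)$ cancel except $X^1_\tau$ on $\{\tau<\sigma\}$ and $-X^0_\sigma$ on $\{\sigma\le\tau\}$.
\end{proof}

The second identity concerns the termwise minimum and maximum of two controls, which are again controls. Comparing $k$th terms gives
\begin{equation}\label{eq:mod}
g^i(\alpha\wedge\beta)+g^i(\alpha\vee\beta)=g^i(\alpha)+g^i(\beta).
\end{equation}

\begin{lemma}[Optimal controls]\label{L:opt}
For each $t$ and $i$ there are controls $\alpha^n\in\A^n_t$, $n\ge1$, such that $\E g^i(\alpha^n)=v^i_n(t)$ and $\alpha^1\ge\alpha^2\ge\cdots$ termwise.
\end{lemma}
\begin{proof}
We have $v^i_n(t)\le n\E Z<\infty$. For $\alpha\in\A^n_t$ put $r_n(\alpha)=v^i_n(t)-\E g^i(\alpha)\ge0$. If $\alpha\in\A^m_t$, $\beta\in\A^n_t$ and $m\le n$, then $\alpha\vee\beta\in\A^m_t$ and $\alpha\wedge\beta\in\A^n_t$. Thus \eqref{eq:mod} gives
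\begin{equation}\label{eq:sub}
r_n(\alpha\wedge\beta)\le r_m(\alpha)+r_n(\beta).
\end{equation}
Fix $n$ and choose $\beta^k\in\A^n_t$ with $r_n(\beta^k)\le2^{-k}$. Then $r_n(\beta^k\wedge\dots\wedge\beta^l)\le2^{1-k}$ for $l\ge k$. Let $l\to\infty$ and then $k\to\infty$. Both limits are monotone, and they remain in $\A^n_t$ because the filtration is right-continuous. By \eqref{eq:usc}, $\alpha^n=\liminf_k\beta^k$ satisfies $r_n(\alpha^n)=0$. Finally replace $\alpha^n$ by $\alpha^1\wedge\dots\wedge\alpha^n$, which is still optimal by \eqref{eq:sub} and induction.
\end{proof}

\subsection{The value processes}
To speak of debut times we need right-continuous versions of \eqref{eq:Y}. This is the only use of martingale theory. We recall Doob's regularisation theorem: a supermartingale $M$ with right-continuous mean has a c\`adl\`ag version, and for this version $M_{\theta_k}\to M_\theta$ in $L^1$ whenever stopping times $\theta_k$, each with finitely many values, decrease to $\theta$. See \cite[Chapter~1]{KS}, Theorem~3.13 and the proof of Theorem~3.22.

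\begin{lemma}\label{L:Y}
Under \eqref{F}, each $Y^i$ has an integrable c\`adl\`ag version, and for every stopping time $\theta$,
\begin{equation}\label{eq:Yv}
\E[Y^i_\theta-H^i_\theta]=v^i(\theta).
\end{equation}
\end{lemma}
\begin{proof}
Controls in $\A_s$ can be pasted along events of $\F_s$. Hence the family $\{J(\alpha;s,i):\alpha\in\A_s\}$ is closed under maxima, and contains a sequence increasing to its essential supremum $Y^i_s$. If $\theta$ has finitely many values, a control in $\A_\theta$ amounts to a choice, for each value $s$, of a control in $\A_s$ to be used on $\{\theta=s\}$. So \eqref{eq:Yv} holds for such $\theta$ by monotone convergence.

Put $M_s=Y^i_s+\int_0^s\psi_i(r)\,dr$, so that \eqref{eq:Yv} reads $\E M_\theta=\E H^i_0+v^i(\theta)$. For $s\le u$ and $A\in\F_s$, the inequality $v^i(s\one_A+u\one_{A^c})\ge v^i(u)$ gives $\E[M_s\one_A]\ge\E[M_u\one_A]$. Thus $M$ is a supermartingale. If $\theta_k\downarrow\theta$, then $v^i(\theta_k)\uparrow v^i(\theta)$, because $\E g^i(\alpha\vee\theta_k)\to\E g^i(\alpha)$ for each $\alpha\in\A_\theta$. In particular the mean of $M$ is right-continuous. Doob's theorem supplies the version, and \eqref{eq:Yv} extends to every $\theta$ by approximation from above.
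\end{proof}

\subsection{Existence of a Nash equilibrium}
The processes in \cite[Theorem~4.4]{M} are square-integrable c\`adl\`ag versions of \eqref{eq:Y}. They satisfy \eqref{F}, so that theorem is contained in the following one.

\begin{theorem}\label{T:main}
Suppose Assumption~\ref{A} and \eqref{F} hold, and take c\`adl\`ag versions of $Y^0,Y^1$. For $t\in[0,T]$ let
\[
\rho^i_t=\inf\{s\in[t,T]:Y^i_s=Y^{1-i}_s-\gamma_i(s)\}\wedge T,\qquad\sigma^*_t=\rho^0_t,\quad\tau^*_t=\rho^1_t.
\]
Then for all $\sigma,\tau\in\T_t$,
\[
D_{t,T}(\sigma^*_t,\tau)\le D_{t,T}(\sigma^*_t,\tau^*_t)=Y^1_t-Y^0_t\le D_{t,T}(\sigma,\tau^*_t).
\]
\end{theorem}
\begin{proof}
Fix $i$ and put $S_s=(Y^i_s-Y^{1-i}_s+\gamma_i(s))\one_{\{s<T\}}$. One may switch immediately at any $s<T$, so $S_s\ge0$, and by right-continuity this holds for all $s$ simultaneously. The time $\rho=\rho^i_t$ is the first zero of $S$ in $[t,T]$. It is a stopping time by the debut theorem, and $S_\rho=0$. Since $S=(Y^i-H^i)-X^i-(Y^{1-i}-H^{1-i})$, Lemma~\ref{L:Y} gives
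\begin{equation}\label{eq:S}
\E X^i_\theta+v^{1-i}(\theta)=v^i(\theta)-\E S_\theta\qquad\text{for every stopping time }\theta.
\end{equation}

Take $\alpha^n$ from Lemma~\ref{L:opt} and let $\eta$ be the decreasing limit of the first switching times $\alpha^n_1$. As $(\alpha^n_2,\alpha^n_3,\dots)\in\A_\eta$, we have $v^i_n(t)\le\E X^i_{\alpha^n_1}+v^{1-i}(\eta)$. Letting $n\to\infty$ and using \eqref{eq:S},
\[
v^i(t)\le v^i(\eta)-\E S_\eta\le v^i(\eta)\le v^i(t).
\]
Hence $S_\eta=0$ and $v^i(\eta)=v^i(t)$. It follows that $t\le\rho\le\eta$, and so $v^i(\rho)=v^i(t)$. Now \eqref{eq:S} at $\theta=\rho$ reads
\[
\sup\{\E g^i(\alpha):\alpha\in\A_t,\ \alpha_1=\rho\}=\E X^i_\rho+v^{1-i}(\rho)=v^i(t).
\]
Thus, among controls with $\alpha_1=\rho$, the non-negative variable $Y^i_t-J(\alpha;t,i)$ can be made arbitrarily small in $L^1$.

By Lemma~\ref{L:imit} and \eqref{eq:Y}, any $\alpha,\beta\in\A_t$ with $\alpha_1=\tau^*_t$ and $\beta_1=\sigma^*_t$ satisfy
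\[
D_{t,T}(\sigma^*_t,\tau)\le Y^1_t-J(\beta;t,0),\qquad J(\alpha;t,1)-Y^0_t\le D_{t,T}(\sigma,\tau^*_t).
\]
Therefore $D_{t,T}(\sigma^*_t,\tau)\le Y^1_t-Y^0_t\le D_{t,T}(\sigma,\tau^*_t)$. The choice $(\sigma,\tau)=(\sigma^*_t,\tau^*_t)$ gives the equality.
\end{proof}

If \eqref{F} fails, $Y^1-Y^0$ may be undefined. Lemmas~\ref{L:imit} and~\ref{L:opt} alone still give an equilibrium.

\begin{theorem}\label{T:general}
Suppose only Assumption~\ref{A}, and let $t\in[0,T]$. Let $\sigma_n\downarrow\hat\sigma$ and $\tau_n\downarrow\hat\tau$ be the first switching times of the controls of Lemma~\ref{L:opt} for $i=0$ and $i=1$ respectively. Then $(\hat\sigma,\hat\tau)$ is a saddle point of the game on $[t,T]$.
\end{theorem}
\begin{proof}
Write $v^i_n=v^i_n(t)$. We first show that $v^i_n/n\to0$. Fix $\omega$ and $\varepsilon>0$. The c\`adl\`ag path $X^i(\omega)$ is uniformly within $\varepsilon$ of a step function, of total variation $K<\infty$ say. Since $X^{1-i}\le-X^i$, the controls of Lemma~\ref{L:opt} satisfy, at $\omega$,
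\[
g^i(\alpha^n)\le\sum_{k=1}^n\bigl(X^i_{\alpha^n_{2k-1}}-X^i_{\alpha^n_{2k}}\bigr)\le K+2n\varepsilon.
\]
So $\limsup_n g^i(\alpha^n)/n\le0$. As $g^i(\alpha^n)/n\le Z$ and $v^i_n\ge0$, Fatou's lemma gives the claim.

Let $\sigma,\tau\in\T_t$, and let $\tau'\in\T_t$ equal $\tau$ on $\{\tau<\hat\sigma\}$ and $T$ elsewhere. Then
\[
R(\sigma_n,\tau')=X^1_\tau\one_{\{\tau<\hat\sigma\}}-X^0_{\sigma_n}\one_{\{\hat\sigma\le\tau\}}\longrightarrow R(\hat\sigma,\tau)
\]
by right-continuity. Also $R(\sigma,\tau_n)\to R(\sigma,\hat\tau)$, since $\{\tau_n<\sigma\}\uparrow\{\hat\tau<\sigma\}$. Both sequences are dominated by $Z$. By Lemma~\ref{L:imit},
\begin{equation}\label{eq:gap}
\E R(\sigma_n,\tau')-\E R(\sigma,\tau_n)\le(v^1_{n+1}-v^0_n)-(v^1_n-v^0_{n+1}).
\end{equation}
Average over $n=1,\dots,N$. The right side telescopes to at most $(v^0_{N+1}+v^1_{N+1})/N$, which tends to $0$. Hence
\[
\E R(\hat\sigma,\tau)\le\E R(\sigma,\hat\tau)\qquad\text{for all }\sigma,\tau\in\T_t.
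\]
Given $A\in\F_t$, apply this to the pair which equals $(\sigma,\tau)$ on $A$ and $(\hat\sigma,\hat\tau)$ on $A^c$. The contributions of $A^c$ cancel. As $A$ is arbitrary, \eqref{eq:JD} gives $D_{t,T}(\hat\sigma,\tau)\le D_{t,T}(\sigma,\hat\tau)$. Taking $\sigma=\hat\sigma$ and $\tau=\hat\tau$ in turn gives the two saddle point inequalities.
\end{proof}

\begin{remark}
The final martingale computation in \cite{M}, like that in \cite[Proposition~3.1]{KQR}, is short. It depends, however, on constructing two coupled Snell envelopes, on the existence of optimal stopping times for them, and on the martingale property up to those times. In \cite{M,M2} this also requires quasi-left-continuity of the envelopes, obtained through the Doob--Meyer decomposition. In Theorem~\ref{T:main} the existence question is settled by Lemma~\ref{L:opt}, and no left regularity of $Y^i$ is needed because the times $\alpha^n_1$ decrease.
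\end{remark}

\begin{remark}
Several ingredients are borrowed. Lemma~\ref{L:imit} is a two-mode form of the technique of switching paths at random times, due to Karatzas and Shreve \cite{KS84} and applied to Dynkin games by Karatzas and Wang \cite{KW}; see also \cite{GT}. Limiting the number of switches is a standard approximation \cite{DHP,M2}. In Lemma~\ref{L:opt}, the monotone choice of optimisers follows Topkis \cite{To}, and the passage to a lower limit is familiar from proofs of the Hahn decomposition. A different, functional analytic, way to avoid Snell envelopes in optimal stopping is given in \cite{PP}.

Dynkin games have long been solved without conditions of Mokobodzki type such as \eqref{F}; see \cite{LM,EP,HZ,KR}. In particular, Hamad\`ene and Zhang \cite{HZ} also obtain equilibria as decreasing limits, in their case of best responses computed from Snell envelopes. What we believe to be new in Theorem~\ref{T:general} is its proof through \eqref{eq:gap} and the sublinear growth of $v^i_n$.
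\end{remark}

\section{The finiteness condition}\label{S:finite}
\subsection{Interconnected optimal stopping problems}
Theorem~4.2 of \cite{M} describes its processes both as the switching values and as the solution of
\begin{equation}\label{eq:sys}
\tilde Y^i_t=\esssup_{\nu\in\T_t}\E\Bigl[\int_t^\nu\psi_i(s)\,ds+\Gamma_i\one_{\{\nu=T\}}+\bigl(\tilde Y^{1-i}_\nu-\gamma_i(\nu)\bigr)\one_{\{\nu<T\}}\Bigm|\F_t\Bigr].
\end{equation}
A reader who takes \eqref{eq:sys} as the definition can also reach Theorem~\ref{T:main} without that result.

\begin{proposition}
Suppose Assumption~\ref{A} holds and that, almost surely, $\gamma_-+\gamma_+>0$ on $[0,T]$. Let $\tilde Y^0,\tilde Y^1$ be adapted, c\`adl\`ag, quasi-left-continuous solutions of \eqref{eq:sys} with $\E\sup_s|\tilde Y^i_s|<\infty$. Then \eqref{F} holds and $\tilde Y^i$ is a version of $Y^i$.
\end{proposition}
\begin{proof}
The function $w^i(\theta)=\E[\tilde Y^i_\theta-H^i_\theta]$ is continuous along monotone sequences of stopping times, and $w^i(T)=0$. The integrand in \eqref{eq:sys} equals $H^i_t+X^i_\nu+\tilde Y^{1-i}_\nu-H^{1-i}_\nu$. Pasting as in Lemma~\ref{L:Y} gives
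\[
w^i(\theta)=\sup_{\nu\in\T_\theta}\bigl\{\E X^i_\nu+w^{1-i}(\nu)\bigr\}
\]
when $\theta$ has finitely many values. This extends to all $\theta$ on taking such times $\theta_k\downarrow\theta$ and replacing $\nu$ by $\nu\vee\theta_k$. Iterating along a control yields $w^i\ge v^i$, and hence \eqref{F}.

Conversely, let $\varepsilon>0$, $\alpha_0=\theta$ and $i_k=(i+k)\bmod2$. Choose $\alpha_k\in\T_{\alpha_{k-1}}$ successively with
\[
w^{i_{k-1}}(\alpha_{k-1})\le\E X^{i_{k-1}}_{\alpha_k}+w^{i_k}(\alpha_k)+\varepsilon2^{-k},
\]
and let $\eta=\lim_k\alpha_k$. Add two consecutive inequalities and let $k\to\infty$. By \eqref{eq:usc},
\[
0\le\E[X^0_\eta+X^1_\eta]=-\E\bigl[(\gamma_-(\eta)+\gamma_+(\eta))\one_{\{\eta<T\}}\bigr],
\]
so $\eta=T$. The first $n$ inequalities add up to $w^i(\theta)\le v^i_n(\theta)+w^{i_n}(\alpha_n)+\varepsilon$, and $w^{i_n}(\alpha_n)\to0$. Thus $w^i=v^i$, and $\E\tilde Y^i_\theta=\E Y^i_\theta$ by \eqref{eq:Yv}. Taking $\theta=s\one_A+T\one_{A^c}$ with $A\in\F_s$ shows that $\tilde Y^i_s=Y^i_s$.
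\end{proof}

\subsection{An example with infinite switching values}
Take $T=2$, $\psi=0$, $\Gamma=0$ and the completed filtration of a Brownian motion $B$. Let $N=\lceil1/|B_1|\rceil$, so that $\E N=\infty$, and put
\[
\gamma_\pm(s)=1\mp2\sin\bigl(2\pi N(s-1)^+\bigr).
\]
These costs are adapted, continuous and bounded, with $\gamma_-+\gamma_+=2$ and $\gamma_\pm(T)=1$. They therefore satisfy Assumptions~3.1 and~3.2 of \cite{M}. Start in mode $1$ and switch at the stopping times
\[
\alpha_k=\Bigl(1+\frac{2k-1}{4N}\Bigr)\wedge2,\qquad k=1,\dots,n.
\]
There are $n\wedge2N$ switches before $T$, each of cost $-1$. Hence $v^1_n(0)\ge\E[n\wedge2N]\to\infty$ and $Y^1_0=\infty$.

The assertion in \cite[Theorem~4.2]{M} that the switching values are square integrable thus needs an additional hypothesis. The existence of a saddle point under the assumptions of \cite{M} remains true, by Theorem~\ref{T:general}. Infinite values caused by irregular signed costs were also observed, in a PDE setting, by Aleksanyan \cite{Al}.

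\section{Conclusion}
Under Assumption~\ref{A}, the identities \eqref{eq:imit} and \eqref{eq:mod} lead to a saddle point of the finite horizon Dynkin game, namely the limit of the first switching times of optimal controls with at most $n$ switches. If the switching values are also integrable, the same identities show that the game has value $Y^1-Y^0$ and that the debut times of the switching regions form a saddle point.

\end{document}
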